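\documentclass{article}

\usepackage[english]{babel}\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{sectsty}\sectionfont{\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\GLT}{\sim_{\rm GLT}}
\newcommand{\iu}{{\rm i}}
\newcommand{\eu}{{\rm e}}
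\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cork}{corank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Block Jacobi/Gauss--Seidel preconditioning for GLT~sequences\\ with an unbounded number of blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The block Jacobi and block Gauss--Seidel preconditioners of a generalized locally Toeplitz (GLT) sequence are known to inherit its symbol when the number of blocks is fixed. In this paper, the number of blocks may grow with the matrix size. We consider multilevel GLT sequences, and partitions of the grid into sets of any shape whose interfaces contain a vanishing fraction of the points. We prove that the Gauss--Seidel preconditioners inherit the symbol for every ordering of the blocks if and only if the singular values become uniformly integrable after an arbitrarily small fraction of directions, each supported in one block, is removed. For Hermitian positive semi-definite matrices, the same condition is necessary and sufficient for the Jacobi preconditioner and for any single ordering. We also characterize the partitions that work for all GLT sequences. In particular, a question of Garoni and Serra-Capizzano about $o(N)$ consecutive blocks, with $N$ the number of grid points, has a negative answer in general and a positive answer for uniformly integrable sequences. The main tool is a converse of the weak type inequality for triangular truncation. We give applications to Schwarz methods with bounded overlap multiplicity and to inverses of positive definite Toeplitz matrices.
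\end{abstract}

\section{Introduction}

A generalized locally Toeplitz (GLT) sequence is a sequence of matrices $\{A_n\}_n$ of diverging size that can be approximated, up to corrections of small rank and small norm, by sums of products of diagonal sampling matrices and Toeplitz matrices. Discretizations of differential and integral operators are the typical examples. Such a sequence has a symbol $\kappa$, which describes its asymptotic singular value distribution, and one writes $\{A_n\}_n\GLT\kappa$. The theory is developed in the books \cite{GLTbookI,GLTbookII} and, for matrix-valued symbols, in \cite{bgR,bgd}. If $\kappa$ is invertible a.e.\ and some invertible preconditioners $P_n$ have the same symbol, then the singular values of $P_n^{-1}A_n$ are weakly clustered at $1$. It is therefore useful to know which preconditioners preserve the symbol.

Garoni and Serra-Capizzano \cite[Theorems~4.1--4.2]{GS} proved that the block Jacobi preconditioner $P_n^J$ and the block Gauss--Seidel preconditioner $P_n^{GS}$ preserve the symbol of every unilevel GLT sequence, provided that the number $\nu$ of blocks is fixed. Schwarz preconditioners with fixed $\nu$ were studied by Rifqui, Ratnani and Serra-Capizzano \cite{RRS1,RRS2}. Garoni, Rifqui and Serra-Capizzano \cite{GRS} treated the Jacobi, Gauss--Seidel and Schwarz preconditioners of arbitrary multilevel GLT sequences. With $\nu$ fixed, however, the largest local problem has the same order of size as the original one. It was asked in \cite[Section~7]{GS} whether the result survives when $\nu=\nu_n$ grows, for instance when $\nu_n=o(N)$, where $N$ is the number of grid points.

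We answer this question in the multilevel setting, with rectangular matrix-valued symbols and with blocks associated with arbitrary subsets of the grid. We say that a sequence of partitions has \emph{thin interfaces} if only $o(N)$ points have a neighbor in another block. In the setting of \cite{GS}, this means precisely that $\nu_n=o(N)$. Our main results (Theorems~\ref{main}--\ref{universal}) are the following.
\begin{itemize}[leftmargin=*]
\item \emph{An exact criterion for each sequence.} For thin interfaces, $P_n^{GS}$ preserves the symbol for every ordering of the blocks if and only if $\{A_n\}_n$ is uniformly integrable modulo the partitions (Definition~\ref{def:ui}). In this case, $P_n^J$ preserves the symbol as well. The condition holds automatically if $\nu$ is fixed. It holds for every number of blocks if $\|A_n\|$ is bounded or if $A_n$ is a Toeplitz matrix generated by an $L^1$ function.
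\item \emph{Jacobi implies Gauss--Seidel.} If the matrices $A_n$ are Hermitian positive semi-definite, then, for any partitions, $P_n^J$ preserves the symbol if and only if $P_n^{GS}$ does so for one ordering, if and only if $P_n^{GS}$ does so for all orderings.
\item \emph{The optimal singular value test.} For thin interfaces, we find the weakest condition on the singular values of $A_n$ that guarantees the preservation of the symbol. It is the same for $P_n^J$ and for $P_n^{GS}$ with any prescribed ordering.
\item \emph{The exact range of the theorems in \cite{GS}.} A sequence of partitions works for all GLT sequences if and only if it has thin interfaces and, for each $\epsilon>0$, a bounded number of blocks covers all but $\epsilon N$ points. Thus, $\nu_n=o(N)$ is not enough. Moreover, no result that applies to all GLT sequences, as those of \cite{GS,GRS} do, can cover a diverging number of blocks of comparable sizes.
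\end{itemize}

The proofs in \cite{GS} write the preconditioner as a finite sum of GLT sequences, which is no longer possible when $\nu_n\to\infty$. The sufficiency part of our criterion uses instead Matsaev's weak type inequality for triangular truncation \cite{GK}. The necessity part rests on a converse inequality for randomly ordered blocks, with an absolute constant (Theorem~\ref{converse}). This converse is in the spirit of Nikishin's theorem \cite{Nikishin}, in which boundedness in measure is upgraded to a quantitative estimate outside a small exceptional set, but its proof is direct and finite-dimensional.

Section~\ref{sec:overview} recalls what we need about GLT sequences. Section~\ref{sec:trunc} contains the matrix inequalities, and Section~\ref{sec:main} contains the main results. In Section~\ref{sec:schwarz}, we apply them to overlapping Schwarz methods and to the eigenvalues of the preconditioned matrices. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:conc} lists what remains open.

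\section{Overview of GLT sequences}\label{sec:overview}

We fix positive integers $d,s,t$ and a sequence of multi-indices $\nn=\nn(n)\in\mathbb N^d$ whose components tend to $\infty$. The grid is $\Gamma_n=\{\ii\in\mathbb Z^d:\mathbf1\le\ii\le\nn\}$, and $N=|\Gamma_n|$. In all our sequences of matrices, the numbers of rows and columns lie between $N$ and a constant multiple of $N$. We abbreviate Hermitian positive definite and semi-definite as HPD and HPSD. All projectors are orthogonal, and $\cork Q=\rank(I-Q)$.

\bigskip

\noindent\textbf{Singular values.}
Let $\sigma_1(X)\ge\sigma_2(X)\ge\ldots$ be the singular values of $X$. We write $\|X\|=\sigma_1(X)$ and $\|X\|_p=(\sum_j\sigma_j(X)^p)^{1/p}$, so that $\|X\|_1$ is the trace norm and $\|X\|_2$ is the Frobenius norm. For $\tau,M\ge0$, let
\[ \cN_\tau(X)=\#\{j:\sigma_j(X)>\tau\},\qquad\cT_M(X)=\sum_j(\sigma_j(X)-M)_+=\min_{\|B\|\le M}\|X-B\|_1. \]
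Note that $\cN_0(X)=\rank X$. Neither quantity increases if $X$ is multiplied by a matrix of norm at most $1$. The following consequences of the definitions and of Weyl's inequalities \cite{Bhatia} are used without further mention:
\begin{gather*}
\cN_{\tau+\tau'}(X+Y)\le\cN_\tau(X)+\cN_{\tau'}(Y),\qquad\cN_{\tau\tau'}(XY)\le\cN_\tau(X)+\cN_{\tau'}(Y),\\
\cT_{M+M'}(X+Y)\le\cT_M(X)+\cT_{M'}(Y),\qquad\cN_{M+1}(X)\le\cT_M(X),\qquad\tau^p\cN_\tau(X)\le\|X\|_p^p.
\end{gather*}
From $\sigma=(\sigma-M)_++\min(\sigma,M)$ we also get
\begin{equation}\label{split}
\|X\|_1\le\cT_M(X)+M\cN_\tau(X)+\tau\rank X.
\end{equation}

\smallskip

\noindent\textbf{Zero-distributed and sparsely unbounded sequences.}
A sequence $\{Z_n\}_n$ is zero-distributed if $\cN_\tau(Z_n)=o(N)$ for every $\tau>0$. Equivalently, $Z_n=R_n+S_n$ with $\rank R_n=o(N)$ and $\|S_n\|\to0$. A sequence $\{X_n\}_n$ is sparsely unbounded (s.u.) if $\lim_{M\to\infty}\limsup_n\cN_M(X_n)/N=0$. Both classes are closed under sums and products, and the product of an s.u.\ sequence and a zero-distributed sequence, in either order, is zero-distributed. By \eqref{split},
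\begin{equation}\label{bddzero}
\{Z_n\}_n\mbox{ zero-distributed},\quad\sup_n\|Z_n\|<\infty\quad\implies\quad\|Z_n\|_2^2\le\|Z_n\|\,\|Z_n\|_1=o(N).
\end{equation}

\smallskip

\noindent\textbf{Toeplitz and diagonal sampling matrices.}
For an integrable $f:[-\pi,\pi]^d\to\mathbb C^{s\times t}$ with Fourier coefficients $f_\jj$, let $T_\nn(f)=[f_{\ii-\jj}]_{\ii,\jj\in\Gamma_n}$. Then
\begin{equation}\label{toep}
\|T_\nn(f)\|\le\mathop{\rm ess\,sup}_\theta\|f(\theta)\|,\qquad\|T_\nn(f)\|_1\le\frac N{(2\pi)^d}\int_{[-\pi,\pi]^d}\|f(\theta)\|_1\,{\rm d}\theta;
\end{equation}
see \cite{bgd}, and pad $f$ with zeros if $s\ne t$. For $a:[0,1]^d\to\mathbb C$, let $D_\nn(aI_s)={\rm diag}_{\ii\in\Gamma_n}\,a(\ii/\nn)I_s$.

\bigskip

\noindent\textbf{GLT sequences.}
We use the multilevel form of \cite[Definition~2.3]{GS}; see \cite{bgR,GRS}.

\begin{definition}[\textbf{GLT sequence}]\label{def:GLT}
Let $A_n$ have size $Ns\times Nt$ and let $\kappa:[0,1]^d\times[-\pi,\pi]^d\to\mathbb C^{s\times t}$ be measurable. We write $\{A_n\}_n\GLT\kappa$ if, for each $m\in\mathbb N$, there are finitely many a.e.\ continuous scalar functions $a_{i,m}$ and integrable $s\times t$ matrix-valued functions $f_{i,m}$ such that $\sum_ia_{i,m}(x)f_{i,m}(\theta)\to\kappa(x,\theta)$ a.e.\ and
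\[ \lim_{m\to\infty}\limsup_{n\to\infty}\frac1N\,\cN_\tau\Bigl(A_n-\sum_iD_\nn(a_{i,m}I_s)T_\nn(f_{i,m})\Bigr)=0\qquad\mbox{for every }\tau>0. \]
\end{definition}

The following properties are proved in \cite{bgR,bgd}.
\begin{enumerate}[leftmargin=39pt]
\item[\textbf{GLT1.}] Every GLT sequence is s.u., and its symbol is unique up to equality a.e.
\item[\textbf{GLT2.}] $\{T_\nn(f)\}_n\GLT f(\theta)$ for integrable $f$, and $\{D_\nn(aI_s)\}_n\GLT a(x)I_s$ for a.e.\ continuous $a$. A sequence of $Ns\times Nt$ matrices is a GLT sequence with zero symbol if and only if it is zero-distributed.
\item[\textbf{GLT3.}] Conjugate transposes, linear combinations and products of GLT sequences of compatible sizes are GLT sequences, whose symbols are obtained by the same operations. If $\{A_n\}_n\GLT\kappa$ with $\kappa$ invertible a.e., then the Moore--Penrose pseudoinverses satisfy $\{A_n^\dag\}_n\GLT\kappa^{-1}$.
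\end{enumerate}
In particular, if $\{A_n\}_n\GLT\kappa$, then $\{P_n\}_n\GLT\kappa$ if and only if $\{A_n-P_n\}_n$ is zero-distributed.

\section{Block truncations of partitioned matrices}\label{sec:trunc}

The goal of this section is Theorem~\ref{zero}, which says when a zero-distributed sequence stays zero-distributed under all block triangular truncations. No GLT structure is involved.

A \emph{partitioned matrix} is a matrix $X$ whose rows are divided into groups labeled $1,\ldots,\nu$, and whose columns are divided into groups with the same labels. Let $E_k$ and $E_k'$ be the coordinate projectors onto the $k$th group of rows and of columns. An \emph{ordering} $\alpha$ is a total order $\preceq_\alpha$ on the labels, and $\bar\alpha$ is the reverse ordering. We define
\[ \cD(X)=\sum_kE_kXE_k',\qquad\cL_\alpha(X)=\sum_{l\,\preceq_\alpha k}E_kXE_l',\qquad\cH_\alpha(X)=\cL_\alpha(X)-\cL_{\bar\alpha}(X). \]
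Then
\begin{equation}\label{LL}
\cL_\alpha(X)+\cL_{\bar\alpha}(X)=X+\cD(X),\qquad\|\cD(X)\|_1\le\|X\|_1,\qquad\|\cH_\alpha(X)\|_2\le\|X\|_2.
\end{equation}
The trace norm bound holds because $\cD(X)$ is the average of $(\sum_k\pm E_k)X(\sum_k\pm E_k')$ over all choices of matching signs.

We call $X$ \emph{local} if $X=\cD(X)$. A square matrix multiplying $X$ from the left (right) is partitioned by the $E_k$ (the $E_k'$) on both sides. Multiplication by local matrices commutes with $\cD$, $\cL_\alpha$ and $\cH_\alpha$. If $P,Q$ are local projectors, then so is the projector $P\wedge Q$ onto the intersection of their ranges, and $\cork(P\wedge Q)\le\cork P+\cork Q$. Finally, if $C$ is local and $M\ge0$, the spectral projector $P$ of $CC^*$ for the interval $[0,M^2]$ satisfies
\begin{equation}\label{cut}
P\mbox{ is local},\qquad\cork P=\cN_M(C),\qquad\|PC\|\le M.
\end{equation}

\begin{definition}[\textbf{deflated trace norm}]
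For a partitioned matrix $X$, we set
\[ \Delta(X)=\min\bigl\{\cork Q+\cork Q'+\|QXQ'\|_1:\ Q,Q'\mbox{ local projectors}\bigr\}. \]
\end{definition}

The first lemma is Matsaev's inequality \cite{GK}, with no attempt at the best constant. For completeness, we include a version of the classical proof of Kolmogorov's theorem on conjugate functions; see \cite{Rand} for this argument in operator algebras.

\begin{lemma}\label{weak}
For every partitioned matrix $X$, every ordering $\alpha$ and every $\tau>0$, we have $\cN_\tau(\cL_\alpha(X))\le10\|X\|_1/\tau$.
\end{lemma}
\begin{proof}
Suppose first that $X$ is HPSD and $E_k=E_k'$. Let $J=\cD(X)$, $F=2\cL_\alpha(X)-J$ and $S=\tau I+F$. Then $F+F^*=2X$, and $S$ is block triangular with block diagonal part $\tau I+J$. Hence $G=I-\tau S^{-1}$ is well-defined and
\[ \tr G=\tr\bigl(J(\tau I+J)^{-1}\bigr)\le\tr X/\tau. \]
Moreover, $S^*S=\tau^2I+2\tau X+F^*F$ and $S^*(G+G^*)S=2\tau X+2F^*F\ge S^*S-\tau^2I$. Therefore
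\[ 2\tr G\ge\tr\bigl(I-\tau^2(S^*S)^{-1}\bigr)\ge\tr\bigl(I-\tau^2(\tau^2I+F^*F)^{-1}\bigr)\ge\tfrac12\cN_\tau(F), \]
and $\cN_\tau(\cL_\alpha(X))=\cN_{2\tau}(F+J)\le\cN_\tau(F)+\cN_\tau(J)\le5\tr X/\tau$.

For a general $X$, apply this bound to the HPSD matrix
\[ \begin{bmatrix}(XX^*)^{1/2}&X\\X^*&(X^*X)^{1/2}\end{bmatrix}, \]
partitioned by the projectors $E_k\oplus E_k'$. Its trace is $2\|X\|_1$, and its truncation contains $\cL_\alpha(X)$ as a submatrix.
\end{proof}

The converse requires two lemmas. The first one rescales $X$ so that it is not concentrated on any block. The use of an extremal problem with a determinant for this purpose is borrowed from Lewis' change of density \cite{Lewis}. We call a partitioned matrix $Y$ \emph{balanced} if
\[ \|\cD((YY^*)^{1/2})\|\le1,\qquad\|\cD((Y^*Y)^{1/2})\|\le1. \]

\begin{lemma}\label{scaling}
For every partitioned matrix $X$, there are local HPD matrices $B,B'$ of norm at most $1$ such that $Y=BXB'$ is balanced and $\Delta(X)\le3\|Y\|_1$.
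\end{lemma}
\begin{proof}
On the pairs of invertible local matrices of norm at most $1$, consider
\[ \Psi(B,B')=\|BXB'\|_1-\log|\det B|-\log|\det B'|. \]
All three terms are non-negative and the sublevel sets are compact, so there is a minimizer. By the polar decomposition, $\Psi$ does not change if $B,B'$ are replaced by $(B^*B)^{1/2},(B'B'^*)^{1/2}$. We may thus assume that $B,B'$ are HPD.

Let $Y=BXB'=U\Sigma V^*$ be a reduced singular value decomposition, and let $G=U\Sigma U^*=(YY^*)^{1/2}$. Let $K$ be a local Hermitian matrix such that $\|(I+hK)B\|\le1$ for all small $h>0$. We have
\[ \|(I+hK)Y\|_1\le\tfrac12\|(I+hK)U\Sigma^{1/2}\|_2^2+\tfrac12\|\Sigma^{1/2}V^*\|_2^2=\|Y\|_1+h\tr(KG)+O(h^2) \]
and $\log\det(I+hK)=h\tr K+O(h^2)$. Minimality gives
\begin{equation}\label{EL}
\tr K\le\tr(KG).
\end{equation}
We make two choices of $K$. First, let $K=-vv^*$, where $v$ is a unit vector in the range of some $E_k$. Then \eqref{EL} reads $v^*Gv\le1$, and so $\|\cD(G)\|\le1$. Second, let $K=I-Q$, where $Q$ is the local projector onto $\ker(I-B)$. This choice is admissible, because $K$ commutes with $B$ and the eigenvalues of $B$ on the range of $K$ are smaller than $1$. Then \eqref{EL} gives $\cork Q\le\tr G=\|Y\|_1$.

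By symmetry, $\|\cD((Y^*Y)^{1/2})\|\le1$, and the projector $Q'$ onto $\ker(I-B')$ has corank at most $\|Y\|_1$. Since $QB=Q$ and $B'Q'=Q'$, we have $QXQ'=QYQ'$. Hence $\Delta(X)\le3\|Y\|_1$.
\end{proof}

\begin{lemma}\label{random}
If $Y$ is balanced, then at least half of the orderings $\alpha$ satisfy
\[ \|Y\|_1\le2^{26}\bigl(\rank Y+\cN_1(\cH_\alpha(Y))\bigr). \]
\end{lemma}
\begin{proof}
We may assume $Y\ne O$. Let $Y=\sum_{j=1}^r\sigma_ju_jv_j^*$ be a singular value decomposition, with $r=\rank Y$, and let $T=\|Y\|_1$. Let $\xi_1,\ldots,\xi_\nu$ be independent and uniformly distributed in $[0,1]$, and order the labels by increasing $\xi_k$. This ordering $\alpha$ is uniformly distributed, and
\[ H:=\cH_\alpha(Y)=\sum_{k\ne l}{\rm sign}(\xi_k-\xi_l)E_kYE_l'. \]
In this proof, $p$ and $q$ run over the odd integers. For $k\ne l$, the Fourier series of the sign function on $(-1,1)$ gives
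\begin{equation}\label{sign}
{\rm sign}(\xi_k-\xi_l)=\sum_p\frac2{\iu\pi p}\,\eu^{\iu\pi p(\xi_k-\xi_l)}
\end{equation}
in mean square, and the exponentials in \eqref{sign} are orthonormal random variables. Set
\[ c=2^{-15},\qquad\tau=2^{22},\qquad m_j=\lfloor c\sigma_j\rfloor,\qquad\mathcal S=\{(j,p):1\le j\le r,\ |p|<2m_j\}. \]
Let $\mathsf U$ and $\mathsf V$ be the matrices whose columns, indexed by $(j,p)\in\mathcal S$, are $\sum_k\eu^{\iu\pi p\xi_k}E_ku_j$ and $\sum_k\eu^{\iu\pi p\xi_k}E_k'v_j$, respectively. Let $\mathsf M$ be the diagonal matrix with entries $2\sigma_j/(\iu\pi p)$, $(j,p)\in\mathcal S$, and let $H_0=\mathsf U\mathsf M\mathsf V^*$ (which is zero if $\mathcal S$ is empty). We proceed in three steps.

\medskip

\noindent{\em Step 1: $H_0$ approximates $H$.}
The diagonal blocks of $H$ vanish, and so do those of $H_0$, because the terms $p$ and $-p$ cancel. For $k\ne l$, by \eqref{sign},
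\[ E_k(H-H_0)E_l'=\sum_p\frac2{\iu\pi p}\,\eu^{\iu\pi p(\xi_k-\xi_l)}E_kY_pE_l',\qquad Y_p=\sum_{j:\,2m_j<|p|}\sigma_ju_jv_j^*. \]
For each integer $m\ge0$, we have $\sum_{|p|>2m}4/(\pi p)^2\le1/(m+1)$. This is an equality for $m=0$, and for $m\ge1$ it follows from $\sum_{i\ge m}(2i+1)^{-2}\le1/(4m)$. By orthonormality,
\begin{equation}\label{step1}
\mathbb E\|H-H_0\|_2^2\le\sum_p\frac4{(\pi p)^2}\|Y_p\|_2^2\le\sum_j\frac{\sigma_j^2}{m_j+1}\le\frac Tc.
\end{equation}

\noindent{\em Step 2: the columns of $\mathsf U$ and of $\mathsf V$ are almost orthonormal.}
The entry of $\mathsf U^*\mathsf U$ in position $((i,q),(j,p))$ is $\sum_k\eu^{\iu\pi(p-q)\xi_k}u_i^*E_ku_j$. If $p=q$, it equals $\delta_{ij}$. If $p\ne q$, then $p-q$ is a nonzero even integer. The entry is then a sum of independent centered variables, with mean square $\sum_k|u_i^*E_ku_j|^2$. For given $i,j$, there are $4m_im_j\le4c^2\sigma_i\sigma_j$ pairs $(q,p)$. With $G=(YY^*)^{1/2}=\sum_j\sigma_ju_ju_j^*$, we obtain
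\begin{equation}\label{step2}
\mathbb E\|\mathsf U^*\mathsf U-I\|_2^2\le4c^2\sum_k\sum_{i,j}\sigma_i\sigma_j|u_i^*E_ku_j|^2=4c^2\tr\bigl(\cD(G)^2\bigr)\le4c^2\tr G=4c^2T,
\end{equation}
because $Y$ is balanced. The same bound holds for $\mathsf V$.

\medskip

\noindent{\em Step 3: counting singular values.}
The number of odd $p$ with $|p|<x$ is at least $x-1$, and it equals $x$ if $x$ is a non-negative even integer. Apply this with $x=\min(2m_j,2\sigma_j/(\pi\tau))$. Since $2m_j\ge2c\sigma_j-2$ and $c\ge1/(\pi\tau)$, we get
\begin{equation}\label{step3}
\cN_\tau(\mathsf M)\ge\frac{2T}{\pi\tau}-2r.
\end{equation}
Let $P$ be the spectral projector of $\mathsf U^*\mathsf U$ for $[\frac12,\infty)$. Then $\cork P\le4\|\mathsf U^*\mathsf U-I\|_2^2$, and $W=P\mathsf U^\dag$ satisfies $W\mathsf U=P$ and $\|W\|\le\sqrt2$. Define $P'$ and $W'$ in the same way from $\mathsf V$. Since $P\mathsf MP'=WH_0W'^*$,
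\[ \cN_\tau(\mathsf M)\le\cork P+\cork P'+\cN_{\tau/2}(H_0)\le\cN_{\tau/4}(H)+\mathcal E, \]
where
\[ \mathcal E=4\|\mathsf U^*\mathsf U-I\|_2^2+4\|\mathsf V^*\mathsf V-I\|_2^2+16\tau^{-2}\|H-H_0\|_2^2. \]
By \eqref{step1}--\eqref{step2}, $\mathbb E\,\mathcal E\le32c^2T+16T/(c\tau^2)=T/(4\tau)$. Hence $\mathcal E\le T/(2\tau)$ with probability at least $\frac12$. On this event, \eqref{step3} and the inequality $\frac2\pi-\frac12>\frac18$ give $T\le8\tau(2r+\cN_{\tau/4}(H))\le2^{26}(r+\cN_1(H))$.
\end{proof}

\begin{theorem}[\textbf{converse of the weak type inequality}]\label{converse}
For every partitioned matrix $X$, at least half of the orderings $\alpha$ satisfy
\[ \Delta(X)\le2^{28}\bigl(\rank X+\cN_1(\cH_\alpha(X))\bigr). \]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{random} to the matrix $Y=BXB'$ of Lemma~\ref{scaling}. We have $\rank Y=\rank X$, and $\cN_1(\cH_\alpha(Y))\le\cN_1(\cH_\alpha(X))$ because $\cH_\alpha(Y)=B\cH_\alpha(X)B'$.
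\end{proof}

\begin{theorem}\label{zero}
Let $\{Z_n\}_n$ be a sequence of partitioned matrices, with any numbers of blocks.
\begin{enumerate}[leftmargin=22pt]
\item[\rm(i)] If $\Delta(Z_n)=o(N)$, then $\{\cD(Z_n)\}_n$ and $\{\cL_{\alpha_n}(Z_n)\}_n$ are zero-distributed for every choice of orderings $\alpha_n$.
\item[\rm(ii)] If $\{Z_n\}_n$ and $\{\cL_{\alpha_n}(Z_n)\}_n$ are zero-distributed for every choice of orderings $\alpha_n$, then $\Delta(Z_n)=o(N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $Q,Q'$ are local projectors, then $\cL_\alpha(Z)$ differs from $Q\cL_\alpha(Z)Q'=\cL_\alpha(QZQ')$ by a matrix of rank at most $\cork Q+\cork Q'$. Lemma~\ref{weak} gives $\cN_\tau(\cL_\alpha(Z))\le(1+10/\tau)\Delta(Z)$. For $\cD$, use \eqref{LL} in place of Lemma~\ref{weak}.

(ii) Write $Z_n=R_n+S_n$ with $\rank R_n=o(N)$ and $\|S_n\|\to0$. Let $\alpha_n$ be an ordering provided by Theorem~\ref{converse} for $R_n$. The hypothesis, applied to $\alpha_n$ and $\bar\alpha_n$, shows that $\{\cH_{\alpha_n}(Z_n)\}_n$ is zero-distributed. So is $\{\cH_{\alpha_n}(S_n)\}_n$, because $\|\cH_{\alpha_n}(S_n)\|_2^2\le\|S_n\|_2^2=o(N)$. Thus $\cN_1(\cH_{\alpha_n}(R_n))=o(N)$, and $\Delta(Z_n)\le\Delta(R_n)+\|S_n\|_1=o(N)$.
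\end{proof}

\section{Block Jacobi and block Gauss--Seidel preconditioners with many blocks}\label{sec:main}

In this section, we prove the main results. Let $\Pi_n=\{\Omega_1,\ldots,\Omega_{\nu_n}\}$ be a partition of $\Gamma_n$ into non-empty sets, which we call subdomains. A matrix $A_n=[A_{\ii\jj}]_{\ii,\jj\in\Gamma_n}$ with $s\times t$ entries $A_{\ii\jj}$ becomes a partitioned matrix when its rows and columns are grouped by subdomain.

\begin{definition}[\textbf{block Jacobi and block Gauss--Seidel preconditioners}]
The block Jacobi preconditioner of $A_n$ is $P_n^J=\cD(A_n)$. The block Gauss--Seidel preconditioner of $A_n$ for the ordering $\alpha_n$ of the subdomains is $P_n^{GS}=\cL_{\alpha_n}(A_n)$.
\end{definition}

\begin{definition}[\textbf{thin interfaces}]
Distances in $\Gamma_n$ are measured in the $\ell^1$ norm. The interface $\partial\Pi_n$ is the set of points at distance $1$ from a point of a different subdomain. We say that $\{\Pi_n\}_n$ has thin interfaces if $|\partial\Pi_n|=o(N)$.
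\end{definition}

The preconditioners of \cite{GS} correspond to $d=1$ and to intervals in their natural order. In that case, $\nu_n-1\le|\partial\Pi_n|\le2(\nu_n-1)$, so the interfaces are thin if and only if $\nu_n=o(N)$. For any $d$, partitions into boxes have thin interfaces if the shortest side of the boxes tends to $\infty$, however slowly.

\begin{definition}[\textbf{uniform integrability}]\label{def:ui}
We say that $\{A_n\}_n$ is uniformly integrable (u.i.) if
\[ \lim_{M\to\infty}\limsup_{n\to\infty}\frac{\cT_M(A_n)}N=0. \]
We say that $\{A_n\}_n$ is u.i.\ modulo $\{\Pi_n\}_n$ if, for every $\epsilon>0$, there is $M\ge0$ such that, for all large $n$, some local projectors $Q_n,Q_n'$ satisfy
\begin{equation}\label{uimod}
\cork Q_n+\cork Q_n'+\cT_M(Q_nA_nQ_n')\le\epsilon N.
\end{equation}
\end{definition}

Every s.u.\ sequence would satisfy \eqref{uimod} if arbitrary projectors were allowed. The content of the definition is that the projectors are local.

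The geometry of the grid enters through the following observation. Say that $X_n$ has bandwidth $w$ if $X_{\ii\jj}=O$ whenever the distance between $\ii$ and $\jj$ exceeds $w$. A shortest lattice path between two different subdomains meets $\partial\Pi_n$. Hence the nonzero block rows and block columns of $X_n-\cD(X_n)$ correspond to points of the set
\begin{equation}\label{layer}
\partial_w\Pi_n=\{\ii\in\Gamma_n:{\rm dist}(\ii,\partial\Pi_n)\le w\},\qquad|\partial_w\Pi_n|\le(2w+1)^d|\partial\Pi_n|.
\end{equation}

\begin{lemma}\label{nearlocal}
Let $\{A_n\}_n$ be a GLT sequence and let $\{\Pi_n\}_n$ have thin interfaces. For every $\eta>0$, there are local matrices $C_n$ such that $\cN_\eta(A_n-C_n)\le\eta N$ for all large $n$.
\end{lemma}
\begin{proof}
Let $f$ be integrable and let $g$ be a matrix-valued trigonometric polynomial. By \eqref{layer}, $T_\nn(g)-\cD(T_\nn(g))$ has rank $o(N)$. By \eqref{toep} and \eqref{LL},
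\[ \cN_\tau\bigl(T_\nn(f)-\cD(T_\nn(f))\bigr)\le o(N)+\frac{2N}{\tau(2\pi)^d}\int\|f(\theta)-g(\theta)\|_1\,{\rm d}\theta. \]
The integral can be made arbitrarily small, so $\{T_\nn(f)-\cD(T_\nn(f))\}_n$ is zero-distributed.

Definition~\ref{def:GLT} provides a finite sum $X_n=\sum_iD_\nn(a_iI_s)T_\nn(f_i)$ with $\cN_{\eta/2}(A_n-X_n)\le\eta N/2$ for large $n$. The matrix $C_n=\sum_iD_\nn(a_iI_s)\cD(T_\nn(f_i))$ is local, and $\{X_n-C_n\}_n$ is zero-distributed because the diagonal factors are s.u. The claim follows.
\end{proof}

\begin{theorem}\label{main}
Let $\{A_n\}_n\GLT\kappa$ and let $\{\Pi_n\}_n$ be any sequence of partitions. Consider the following conditions.
\begin{enumerate}[leftmargin=22pt]
\item[\rm(a)] $\{\cL_{\alpha_n}(A_n)\}_n\GLT\kappa$ for every choice of orderings $\alpha_n$.
\item[\rm(b)] $\Delta(A_n-\cD(A_n))=o(N)$.
\item[\rm(c)] $\{A_n\}_n$ is u.i.\ modulo $\{\Pi_n\}_n$.
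\end{enumerate}
Conditions {\rm(a)} and {\rm(b)} are equivalent, and they imply both {\rm(c)} and $\{\cD(A_n)\}_n\GLT\kappa$. If $\{\Pi_n\}_n$ has thin interfaces, then {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent.
\end{theorem}
\begin{proof}
Let $Z_n=A_n-\cD(A_n)$. For every ordering $\alpha$,
\begin{equation}\label{AZ}
A_n-\cL_\alpha(A_n)=\cL_{\bar\alpha}(Z_n),\qquad Z_n=\cL_\alpha(Z_n)+\cL_{\bar\alpha}(Z_n).
\end{equation}

\noindent{\em Equivalence of {\rm(a)} and {\rm(b)}.}
By the first identity in \eqref{AZ}, (a) says that $\{\cL_{\alpha_n}(Z_n)\}_n$ is zero-distributed for every choice of orderings. By the second identity, $\{Z_n\}_n$ is then zero-distributed, that is, $\{\cD(A_n)\}_n\GLT\kappa$. The equivalence now follows from Theorem~\ref{zero}.

\medskip

\noindent{\em {\rm(b)} implies {\rm(c)}.}
Fix $\epsilon>0$. We have just seen that $\{\cD(A_n)\}_n$ is a GLT sequence, so it is s.u. By \eqref{cut}, there are $M$ and local projectors $P_n$ with $\|P_n\cD(A_n)\|\le M$ and $\cork P_n\le\epsilon N/2$ for large $n$. Let $Q_n,Q_n'$ attain the minimum in $\Delta(Z_n)$. Then $\cT_M((P_n\wedge Q_n)A_nQ_n')\le\|Q_nZ_nQ_n'\|_1$. For the projectors $P_n\wedge Q_n$ and $Q_n'$, the left-hand side of \eqref{uimod} is therefore at most $\epsilon N/2+\Delta(Z_n)$, which proves (c).

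\medskip

\noindent{\em {\rm(c)} implies {\rm(b)} for thin interfaces.}
Fix $\epsilon\in(0,1)$ and take $M,Q_n,Q_n'$ as in \eqref{uimod}. Let $C_n$ be given by Lemma~\ref{nearlocal} with $\eta=\epsilon/(2M+2+s)$, and let $Y_n=A_n-C_n$. All the following estimates are for large $n$. The matrix $Q_nC_nQ_n'$ is local, and
\[ \cN_{M+2}(Q_nC_nQ_n')\le\cN_{M+1}(Q_nA_nQ_n')+\cN_1(Y_n)\le2\epsilon N. \]
By \eqref{cut}, there is a local projector $P_n$ with $\cork P_n\le2\epsilon N$ and $\|P_nQ_nC_nQ_n'\|\le M+2$. Let $\tilde Q_n=P_n\wedge Q_n$. Since $\tilde Q_n=\tilde Q_nP_nQ_n$, we have $\|\tilde Q_nC_nQ_n'\|\le M+2$, and so
\[ \cT_{2M+2}(\tilde Q_nY_nQ_n')\le\cT_M(\tilde Q_nA_nQ_n')\le\epsilon N. \]
By \eqref{split} with $\tau=\eta$,
\[ \|\tilde Q_nY_nQ_n'\|_1\le\epsilon N+(2M+2)\eta N+\eta sN=2\epsilon N. \]
As $C_n$ is local, $Z_n=Y_n-\cD(Y_n)$, and \eqref{LL} gives $\|\tilde Q_nZ_nQ_n'\|_1\le4\epsilon N$. Since $\cork\tilde Q_n+\cork Q_n'\le3\epsilon N$, we conclude that $\Delta(Z_n)\le7\epsilon N$.
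\end{proof}

For general matrices, one ordering is not enough in (a); see Example~\ref{ex:order}. For HPSD matrices it is enough, and so is the Jacobi preconditioner alone.

\begin{theorem}\label{hpsd}
Let $\{A_n\}_n\GLT\kappa$ with $A_n$ HPSD, and let $\{\Pi_n\}_n$ be any sequence of partitions. The following are equivalent.
\begin{enumerate}[leftmargin=24pt]
\item[\rm(i)] $\{\cD(A_n)\}_n\GLT\kappa$.
\item[\rm(ii)] $\{\cL_{\alpha_n}(A_n)\}_n\GLT\kappa$ for some choice of orderings.
\item[\rm(iii)] $\{\cL_{\alpha_n}(A_n)\}_n\GLT\kappa$ for every choice of orderings.
\end{enumerate}
If the interfaces are thin, these conditions hold if and only if $\{A_n\}_n$ is u.i.\ modulo $\{\Pi_n\}_n$.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) because $\cD(A_n)=\cL_{\alpha_n}(A_n)+\cL_{\alpha_n}(A_n)^*-A_n$. By Theorem~\ref{main}, it remains to show that (i) implies $\Delta(Z_n)=o(N)$, where $Z_n=A_n-\cD(A_n)$.

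Fix $\epsilon>0$. By (i), $\{\cD(A_n)\}_n$ is s.u. Choose $M$ such that the spectral projector $Q_n$ of $\cD(A_n)$ for $[0,M]$, which is local, has corank at most $\epsilon N$ for large $n$. The Hermitian matrix $Y_n=Q_nZ_nQ_n$ has zero diagonal blocks, so $\tr Y_n=0$. Thus, $\|Y_n\|_1$ is twice the sum of the moduli of its negative eigenvalues. These moduli are at most $M$, because $Y_n\ge-Q_n\cD(A_n)Q_n\ge-MI$. Hence, for every $\tau>0$,
\[ \|Y_n\|_1\le2M\cN_\tau(Z_n)+2\tau sN. \]
By (i), $\{Z_n\}_n$ is zero-distributed, so $\|Y_n\|_1=o(N)$ and $\Delta(Z_n)\le2\epsilon N+o(N)$.
\end{proof}

We next determine what can be decided from the singular values of $A_n$ alone. For $\epsilon\in(0,1)$, let
\[ r_n(\epsilon)=\max\Bigl\{r\in\{0,1,2,\ldots\}:\ \sum_{k=1}^{\nu_n}\min(r,|\Omega_k|)\le\epsilon N\Bigr\}. \]
We always have $r_n(\epsilon)\ge\lfloor\epsilon N/\nu_n\rfloor$, with equality if the subdomains have equal sizes.

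\begin{theorem}\label{svtest}
Let $\{A_n\}_n\GLT\kappa$, let $\{\Pi_n\}_n$ have thin interfaces, and fix orderings $\alpha_n$. Let $\mathcal A$ be the set of all sequences $\{A_n'\}_n\GLT\kappa$ such that $A_n'$ has the same singular values as $A_n$ for each $n$. The following are equivalent.
\begin{enumerate}[leftmargin=24pt]
\item[\rm(i)] For every $\epsilon\in(0,1)$,
\begin{equation}\label{tail}
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1N\sum_{j>r_n(\epsilon)}(\sigma_j(A_n)-M)_+=0.
\end{equation}
\item[\rm(ii)] $\{\cD(A_n')\}_n\GLT\kappa$ for every $\{A_n'\}_n\in\mathcal A$.
\item[\rm(iii)] $\{\cL_{\alpha_n}(A_n')\}_n\GLT\kappa$ for every $\{A_n'\}_n\in\mathcal A$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em {\rm(i)} implies {\rm(ii)} and {\rm(iii)}.}
Since (i) involves only singular values, it suffices to consider $A_n'=A_n$. Fix $\epsilon\in(0,1)$ and let $R_n$ be the sum of the first $r_n(\epsilon)$ terms of a singular value decomposition of $A_n$. Let $Q_n$ be the local projector whose kernel is $\bigoplus_k{\rm range}(E_kR_n)$. Then $Q_nR_n=O$ and
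\[ \cork Q_n\le\sum_k\min(r_n(\epsilon),s|\Omega_k|)\le s\epsilon N. \]
By \eqref{tail}, $\cT_M(Q_nA_n)\le\cT_M(A_n-R_n)\le\epsilon N$ for some $M$ and all large $n$. Hence $\{A_n\}_n$ is u.i.\ modulo $\{\Pi_n\}_n$, and Theorem~\ref{main} applies.

\medskip

\noindent{\em If {\rm(i)} fails, then {\rm(ii)} and {\rm(iii)} fail.}
There are $\epsilon\in(0,1)$, $\gamma>0$, an infinite set of indices $\mathcal I$ and numbers $M_n\to\infty$ such that
\[ \sum_{j>r_n(\epsilon)}(\sigma_j(A_n)-M_n)_+\ge\gamma N,\qquad n\in\mathcal I. \]
Let $n\in\mathcal I$ be large and let $q=\cN_{M_n}(A_n)$. As $\{A_n\}_n$ is s.u., $q=o(N)$. Let $R_n$ be the sum of the first $q$ terms of a singular value decomposition of $A_n$. Put $z_j=\sigma_j(A_n)$ for $j\le q$ and $z_j=0$ for $j>q$. Finally, set
\[ \rho=r_n(\epsilon)+1,\qquad\rho_k=\min(\rho,|\Omega_k|),\qquad m=\Bigl\lfloor\frac1\rho\sum_k\rho_k\Bigr\rfloor. \]
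Then $\sum_{j\ge\rho}z_j\ge\gamma N$, and in particular $\rho\le q$. Since $\sum_k\rho_k>\epsilon N$, we have $q\le\epsilon N/2\le m\rho\le N$.

We construct an HPSD matrix $G$ of size $m\rho$ with eigenvalues $z_1,\ldots,z_{m\rho}$. For $a=1,\ldots,\rho$, its principal submatrix on the indices congruent to $a$ modulo $\rho$ is a circulant matrix with eigenvalues $z_a,z_{a+\rho},\ldots,z_{a+(m-1)\rho}$. All other entries are zero. The diagonal entries of the $a$th circulant are equal to
\[ \frac1m\sum_{h=0}^{m-1}z_{a+h\rho}\ge\frac1m\sum_{h=1}^mz_{h\rho}\ge\frac1{m\rho}\sum_{j\ge\rho}z_j\ge\gamma. \]
Thus, each principal submatrix of $G$ on at most $\rho$ consecutive indices is diagonal, with diagonal entries at least $\gamma$.

List $\rho_1$ points of $\Omega_1$, then $\rho_2$ points of $\Omega_2$, and so on, and keep the first $m\rho$ points of the list. For each of them, select one of its $s$ rows and one of its $t$ columns. Let $G_n$ be the $Ns\times Nt$ matrix that equals $G$ on the selected rows and columns, taken in the order of the list, and is zero elsewhere. Then $\cD(G_n)$ has at least $\epsilon N/2$ singular values greater than or equal to $\gamma$, so $\{\cD(G_n)\}_{n\in\mathcal I}$ is not zero-distributed. Neither is $\{\cL_{\alpha_n}(G_n)\}_{n\in\mathcal I}$, because, for the partition induced on $G$,
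\[ \cD(G)=\cL_{\alpha_n}(G)+\cL_{\alpha_n}(G)^*-G,\qquad\rank G=q=o(N). \]

The matrices $R_n$ and $G_n$ have rank $q$ and the same singular values. Hence $G_n=U_nR_nV_n^*$ for some unitary $U_n,V_n$. We may choose $U_n$ equal to the identity on the orthogonal complement of ${\rm range}(R_n)+{\rm range}(G_n)$, and similarly for $V_n$, so that $U_n-I$ and $V_n-I$ have rank at most $2q$. Define
\[ A_n^+=U_nA_nV_n^*,\qquad A_n^-=U_n(A_n-2R_n)V_n^* \]
for large $n\in\mathcal I$, and $A_n^\pm=A_n$ otherwise. Both matrices have the singular values of $A_n$ and differ from $A_n$ by a matrix of rank $o(N)$. So both sequences belong to $\mathcal A$. Since $A_n^+-A_n^-=2G_n$ for large $n\in\mathcal I$, each of (ii) and (iii) fails for at least one of them.
\end{proof}

The last main result describes the partitions for which no assumption on the GLT sequence is needed. Let $N_{n,K}$ be the number of points in the $K$ largest subdomains of $\Pi_n$, with $N_{n,K}=N$ if $K\ge\nu_n$.

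\begin{theorem}\label{universal}
Let $\{\Pi_n\}_n$ be any sequence of partitions and fix orderings $\alpha_n$. The following are equivalent.
\begin{enumerate}[leftmargin=24pt]
\item[\rm(i)] $\{\Pi_n\}_n$ has thin interfaces and $\lim_{K\to\infty}\liminf_{n\to\infty}N_{n,K}/N=1$.
\item[\rm(ii)] Every sequence of $Ns\times Nt$ matrices $\{A_n\}_n\GLT\kappa$, for every $\kappa$, satisfies $\{\cD(A_n)\}_n\GLT\kappa$.
\item[\rm(iii)] Every sequence of $Ns\times Nt$ matrices $\{A_n\}_n\GLT\kappa$, for every $\kappa$, satisfies $\{\cL_{\alpha_n}(A_n)\}_n\GLT\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i) and fix $\epsilon\in(0,1)$. Choose $K$ with $N-N_{n,K}\le\epsilon N/2$ for large $n$. Then $\sum_k\min(r,|\Omega_k|)\le Kr+\epsilon N/2$, so $r_n(\epsilon)\ge\lfloor\epsilon N/(2K)\rfloor$. Consequently, every s.u.\ sequence satisfies \eqref{tail}, and Theorem~\ref{svtest} gives (ii) and (iii).

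Conversely, assume (ii) or (iii). Let $A_n=T_\nn(f)$, where the $(1,1)$ entry of $f(\theta)$ is $2\cos\theta_1+\ldots+2\cos\theta_d$ and the other entries are zero. Both $A_n-\cD(A_n)$ and $A_n-\cL_{\alpha_n}(A_n)$ have entries in $\{0,1\}$, with at most $2d$ ones in each row and column and at least $|\partial\Pi_n|/2$ ones in total. Their norms are at most $2d$, and one of the two sequences is zero-distributed. By \eqref{bddzero}, the interfaces are thin.

Suppose that the limit in (i) is smaller than $1$. Then there are $\delta\in(0,1)$, an infinite set $\mathcal I$ and integers $K_n\to\infty$ with $N-N_{n,K_n}>\delta N$ for $n\in\mathcal I$. Each subdomain other than the $K_n$ largest has at most $\rho=\lfloor N/K_n\rfloor$ points. Hence $\sum_k\min(\rho,|\Omega_k|)>\delta N$, that is, $r_n(\delta)<\rho$. For $n\in\mathcal I$, let $Z_n$ have rank $\rho$, with all nonzero singular values equal to $N$, and let $Z_n=O$ otherwise. Then $\{Z_n\}_n$ is a GLT sequence with zero symbol that violates \eqref{tail} for $\epsilon=\delta$. By Theorem~\ref{svtest}, both (ii) and (iii) fail, which is a contradiction.
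\end{proof}

For $d=1$ and a fixed number of intervals, condition (i) is obvious, and we recover \cite[Theorems~4.1--4.2]{GS}. The following corollary covers many sequences of practical interest with no further restriction on the number of blocks.

\begin{corollary}\label{cor}
Let $\{A_n\}_n\GLT\kappa$ and let $\{\Pi_n\}_n$ have thin interfaces. Conditions {\rm(a)--(c)} of Theorem~{\rm\ref{main}} hold, and so $\{P_n^J\}_n\GLT\kappa$ and $\{P_n^{GS}\}_n\GLT\kappa$ for all orderings, in each of the following cases.
\begin{enumerate}[leftmargin=22pt]
\item[\rm1.] $\{A_n\}_n$ is u.i. This is true if $\|A_n\|_p^p=O(N)$ for some $p\in(1,\infty)$. It is also true if $A_n$ is a sum of a fixed number of terms $B_nT_\nn(f)B_n'$, with $f$ integrable and $\|B_n\|,\|B_n'\|$ bounded.
\item[\rm2.] $A_n$ is obtained by a bounded number of sums, products and inversions from matrices of bounded bandwidth, with no restriction on the magnitude of their entries.
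\end{enumerate}
\end{corollary}
\begin{proof}
1. A u.i.\ sequence satisfies \eqref{uimod} with identity projectors. The first class of examples is u.i.\ because $\cT_M(A_n)\le M^{1-p}\|A_n\|_p^p$. For the second, split $f$ into a bounded function and a function of small $L^1$ norm, and use \eqref{toep}.

2. Let $\beta(X)=\sum_k\rank(E_kX-XE_k')$. Then $\beta(X+Y)$ and $\beta(XY)$ are at most $\beta(X)+\beta(Y)$, and $\beta(X^{-1})=\beta(X)$. Suppose that $X$ has bandwidth $w$ and write
\[ E_kX-XE_k'=E_kX(I-E_k')-(I-E_k)XE_k'. \]
The nonzero rows of the first term and the nonzero columns of the second correspond to points of $\Omega_k\cap\partial_w\Pi_n$. By \eqref{layer}, $\beta(X)=o(N)$, and so $\beta(A_n)=o(N)$. Let $Q_n$ be the local projector with kernel $\bigoplus_k{\rm range}(E_kA_n(I-E_k'))$. Since $E_kA_n(I-E_k')=E_k(E_kA_n-A_nE_k')$, we have $\cork Q_n\le\beta(A_n)$. Moreover, $Q_n(A_n-\cD(A_n))=O$. This proves (b).
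\end{proof}

\section{Schwarz preconditioners and eigenvalue clustering}\label{sec:schwarz}

As an application of Theorem~\ref{main}, we now allow the subdomains to overlap. Let $s=t$ and let $\Omega_1,\ldots,\Omega_\nu$, with $\nu=\nu_n$, be non-empty sets that cover $\Gamma_n$. Let $R_k$ be the matrix that restricts a vector of $\mathbb C^{Ns}$ to $\Omega_k$. If the matrices $R_kA_nR_k^*$ are invertible, set $B_k=R_k^*(R_kA_nR_k^*)^{-1}R_k$. The additive and multiplicative Schwarz preconditioned matrices are
\[ S_n^{\rm add}=\sum_{k=1}^\nu B_kA_n,\qquad S_n^{\rm mult}=I-(I-B_\nu A_n)\cdots(I-B_1A_n). \]
For disjoint subdomains, they are $(P_n^J)^{-1}A_n$ and $(P_n^{GS})^{-1}A_n$. The partition \emph{generated} by the cover is the one in which two points are grouped together if they belong to exactly the same sets $\Omega_k$.

The next theorem is a counterpart, for many subdomains, of the results on Schwarz methods in \cite{GRS,RRS1,RRS2}. The eigenvalue criteria in \cite[Theorem~3.1]{GS} and \cite{RRS2} require an HPD preconditioner, whereas \eqref{cluster} applies to the non-Hermitian Gauss--Seidel and multiplicative preconditioners.

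\begin{theorem}\label{schwarz}
Let $\{A_n\}_n\GLT\kappa$, with $\kappa$ invertible a.e.\ and all the matrices $R_kA_nR_k^*$ invertible. Suppose that each point belongs to at most $\omega$ sets of the cover, with $\omega$ independent of $n$. Suppose also that the generated partitions $\Pi_n$ have thin interfaces and that $\{A_n\}_n$ is u.i.\ modulo $\{\Pi_n\}_n$. Then
\[ \{S_n^{\rm mult}\}_n\GLT I_s,\qquad\Bigl\{S_n^{\rm add}-\sum_kR_k^*R_k\Bigr\}_n\mbox{ is zero-distributed}. \]
If, in addition, the matrices $A_n$ are HPD, then the eigenvalues of $S_n^{\rm mult}$ satisfy
\begin{equation}\label{cluster}
\sum_{j=1}^{Ns}|\lambda_j(S_n^{\rm mult})-1|^2=o(N).
\end{equation}
\end{theorem}
\begin{proof}
We drop the index $n$, and we write $X\approx Y$ if the sequence $X-Y$ is zero-distributed. Following a standard idea \cite{GO}, we regard the Schwarz methods as Jacobi and Gauss--Seidel methods for a larger matrix. Let $R$ be obtained by stacking $R_1,\ldots,R_\nu$, so that $\|R\|^2\le\omega$. Matrices of the form $RXR^*$ are partitioned according to $k$. We denote their block diagonal and block lower triangular parts by $\tilde\cD$ and $\tilde\cL$. Then
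\begin{equation}\label{ext}
S^{\rm add}=R^*\tilde\cD(RAR^*)^{-1}RA,\qquad S^{\rm mult}=R^*\tilde\cL(RAR^*)^{-1}RA.
\end{equation}
To verify the second identity, suppose that $\tilde\cL(RAR^*)y=RAx$. The vectors $e_k=x-\sum_{l\le k}R_l^*y_l$ satisfy $e_k=(I-B_kA)e_{k-1}$, and so $R^*y=x-e_\nu=S^{\rm mult}x$.

If $X$ is local for $\Pi_n$, let $\widehat X=\bigoplus_kR_kXR_k^*$. Up to a permutation, $\widehat X$ is the direct sum of the diagonal blocks of $X$, each repeated at most $\omega$ times. Thus, the map $X\mapsto\widehat X$ preserves the identity, products, adjoints, s.u.\ sequences and zero-distributed sequences, and it increases ranks by a factor of at most $\omega$. Also, $\widehat XR=RX$.

Let $C=\cD(A)$ and $Z=A-C$, with respect to $\Pi_n$. By Theorem~\ref{main}, $C$ has symbol $\kappa$ and $\Delta(Z)=o(N)$. For local projectors $Q,Q'$, we have $\widehat Q(RZR^*)\widehat{Q'}=R(QZQ')R^*$. Hence $\Delta(RZR^*)\le\omega\Delta(Z)=o(N)$. Let $\mathcal F$ be either $\tilde\cD$ or $\tilde\cL$. Since $RCR^*=\widehat CRR^*$, Theorem~\ref{zero}(i) gives
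\[ F:=\mathcal F(RAR^*)\approx\widehat C\Lambda,\qquad\Lambda:=\mathcal F(RR^*). \]
If $\mathcal F=\tilde\cD$, then $\Lambda=I$ and $R^*\Lambda^{-1}R=\sum_kR_k^*R_k$. If $\mathcal F=\tilde\cL$, then, up to a permutation, $\Lambda$ is a direct sum over the grid points of matrices $L_m\otimes I_s$. Here $m$ is the number of sets containing the point, and $L_m$ is the $m\times m$ lower triangular matrix of ones. As $\|L_m^{-1}\|\le2$ and $\mathbf1^TL_m^{-1}\mathbf1=1$, we get $\|\Lambda^{-1}\|\le2$ and $R^*\Lambda^{-1}R=I$.

The matrix $C^\dag$ is local. By {\bf GLT1}--{\bf GLT3}, it is s.u.\ and $C^\dag C\approx I\approx C^\dag A$. Hence $G=\Lambda^{-1}\widehat{C^\dag}$ is s.u.\ and $GF=I+Y_1+Y_2$, with $\rank Y_1=o(N)$ and $\|Y_2\|\to0$. For large $n$, the identity $F^{-1}=(I+Y_2)^{-1}(G-Y_1F^{-1})$ holds, and it shows that $F^{-1}\approx G$. Therefore
\[ R^*F^{-1}RA\approx R^*\Lambda^{-1}\widehat{C^\dag}RA=R^*\Lambda^{-1}R\,C^\dag A\approx R^*\Lambda^{-1}R. \]
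In view of \eqref{ext}, this proves the first two assertions.

Suppose that $A$ is HPD and let $K=A^{1/2}(I-S^{\rm mult})A^{-1/2}$. The sequences $A$ and $A^{-1}$ are s.u., hence so are their square roots, and $K\approx O$. Moreover, $K$ is the product of the orthogonal projectors $I-A^{1/2}B_kA^{1/2}$, so $\|K\|\le1$. By Schur's inequality and \eqref{bddzero}, $\sum_j|\lambda_j(K)|^2\le\|K\|_2^2=o(N)$, which is \eqref{cluster}.
\end{proof}

\begin{remark}
The assumptions on the cover hold if it has bounded multiplicity and consists of boxes whose shortest side tends to $\infty$. The overlaps may be a fixed fraction of the boxes. The integrability assumption holds for all the sequences in Corollary~\ref{cor}.
\end{remark}

\section{Examples}\label{sec:ex}

In all the examples, $d=s=t=1$ and the subdomains are intervals, as in \cite{GS}.

\begin{example}[\textbf{$o(N)$ blocks are not enough}]\label{ex:basic}
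Let $N=\nu m$, where $\nu=\nu_n\to\infty$ and $m=m_n\to\infty$ at any rates, and use $\nu=o(N)$ intervals of length $m$. The matrix
\[ A_n=(I_\nu+\mathbf1\mathbf1^T)\otimes I_m \]
is HPD and $\rank(A_n-I)=m=o(N)$, so $\{A_n\}_n\GLT1$. However, $P_n^J=2I$ has symbol $2$. By Theorem~\ref{hpsd}, no choice of orderings gives $\{P_n^{GS}\}_n\GLT1$. Since $\|A_n\|_1=2N$, the value $p=1$ cannot be allowed in Corollary~\ref{cor}.
\end{example}

\begin{example}[\textbf{the ordering matters for non-Hermitian matrices}]\label{ex:order}
With $\nu,m$ as above, use $2\nu$ intervals of length $m$ and let
\[ A_n=\begin{bmatrix}I&O\\\mathbf1\mathbf1^T\otimes I_m&I\end{bmatrix}. \]
Again $\{A_n\}_n\GLT1$. Here $P_n^J=I$, and $P_n^{GS}=A_n$ for the natural ordering, so both preserve the symbol. For the ordering $1,\nu+1,2,\nu+2,\ldots$, the lower left corner of $P_n^{GS}$ is $L_\nu\otimes I_m$. All the $N/2$ singular values of this corner are at least $\frac12$, so the symbol is not preserved.
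\end{example}

\begin{example}[\textbf{inverses of Toeplitz matrices}]\label{ex:inv}
The failure in Example~\ref{ex:basic} can also occur without an artificial low-rank term. Let $f\in L^1([-\pi,\pi])$ with $f>0$ a.e., and let $A_n=T_n(f)^{-1}$. Then $A_n$ is HPD and $\{A_n\}_n\GLT1/f$. We prove the following statement.

\smallskip

\emph{The block Jacobi preconditioners, or equivalently the block Gauss--Seidel preconditioners, have symbol $1/f$ for all partitions into $\nu_n=o(n)$ intervals if and only if $|p|^2/f\in L^1([-\pi,\pi])$ for some nonzero trigonometric polynomial~$p$.}

\smallskip

The condition on $f$, and the duality argument below, are familiar from the interpolation of stationary sequences \cite{Yaglom}. The condition holds for $f(\theta)=|\theta|^a$ with any $a>0$, and it fails for $f(\theta)=\eu^{-1/|\theta|}$.

By Theorem~\ref{hpsd}, it suffices to consider $\cD(A_n)$. Identify a vector $x$ with $x(\theta)=\sum_jx_j\eu^{\iu j\theta}$, and take all integrals with respect to ${\rm d}\theta/(2\pi)$. By the Cauchy--Schwarz inequality,
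\begin{equation}\label{dual}
x^*A_nx=\max_{0\ne y\in\mathbb C^n}\frac{|\int\bar xy|^2}{\int f|y|^2}\le\int\frac{|x|^2}f.
\end{equation}

Suppose that $g=|p|^2/f$ is integrable, where we may assume $p(\theta)=\sum_{j=0}^qp_j\eu^{\iu j\theta}$. Let $\Theta_n$ be the coordinate projector onto the indices $j$ such that $j$ and $j+q$ lie in the same interval. Its corank is at most $q\nu_n=o(n)$. The matrix $B_n=T_n(p)\Theta_n$ is local, $\{B_n\}_n\GLT p$, and $(B_nx)(\theta)=p(\theta)(\Theta_nx)(\theta)$. By \eqref{dual},
\[ O\le B_n^*A_nB_n\le\Theta_nT_n(g)\Theta_n. \]
So $\{B_n^*A_nB_n\}_n$ is a u.i.\ GLT sequence. By Corollary~\ref{cor}, $\{B_n^*(A_n-\cD(A_n))B_n\}_n$ is zero-distributed. Multiplying by the s.u.\ sequences $(B_n^\dag)^*$ and $B_n^\dag$, we see that $\{Q_n(A_n-\cD(A_n))Q_n\}_n$ is zero-distributed, where $Q_n=B_nB_n^\dag$. The projectors $Q_n$ have symbol $1$, and hence corank $o(n)$. Thus $\{\cD(A_n)\}_n\GLT1/f$.

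Suppose now that no such $p$ exists. Fix $m$. For $x\in\mathbb C^m$, let $g_\ell(x)$ be the maximum of the quotient in \eqref{dual} over the nonzero trigonometric polynomials $y$ with frequencies in $\{1-\ell,\ldots,m+\ell\}$. Then $g_\ell$ is the quadratic form of the central $m\times m$ block of $T_{m+2\ell}(f)^{-1}$, and it is non-decreasing in $\ell$.

We claim that $g_\ell(x)\to\infty$ for every $x\ne0$. Otherwise, by the Riesz representation theorem, there is $h\in L^2(f\,{\rm d}\theta)$ such that $\int\bar xy=\int\bar hyf$ for all trigonometric polynomials $y$. The integrable functions $x$ and $hf$ then have the same Fourier coefficients, so $|x|^2/f=|h|^2f$ is integrable. This contradicts the assumption and proves the claim.

By compactness of the unit sphere, there is $\ell_m$ such that $g_{\ell_m}(x)\ge m\|x\|^2$ for all $x\in\mathbb C^m$. By \eqref{dual} and a shift of frequencies, every $m\times m$ diagonal block of $A_n$ with at least $\ell_m$ indices on each side is greater than or equal to $mI$. For large $n$, let $m_n$ be the largest $m$ such that $m+\ell_m\le\sqrt n$; then $m_n\to\infty$. Use intervals of length $m_n$, the last one possibly shorter, so that $\nu_n=o(n)$. All but $O(\sqrt n)$ eigenvalues of $\cD(A_n)$ are at least $m_n$. Hence $\{\cD(A_n)\}_n$ is not s.u., and it is not a GLT sequence with any symbol.
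\end{example}

\section{Conclusions and perspectives}\label{sec:conc}

For partitions with thin interfaces, uniform integrability modulo the partitions is the exact condition under which the block Gauss--Seidel preconditioners preserve the GLT symbol for all orderings (Theorem~\ref{main}). In the HPSD case, it is also the exact condition for the block Jacobi preconditioner and for any single ordering (Theorem~\ref{hpsd}). Theorems~\ref{svtest}--\ref{universal} and Corollary~\ref{cor} settle the question in \cite{GS} on a growing number of blocks. We mention three problems that are not solved here.
\begin{itemize}[leftmargin=*]
\item For an individual non-Hermitian sequence and one prescribed ordering, our condition is sufficient but not necessary, as Example~\ref{ex:order} shows. Theorem~\ref{svtest} is optimal in terms of singular values, so a finer criterion must involve the singular vectors.
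\item The clustering in Theorem~\ref{schwarz} allows $o(N)$ outliers, and it does not imply a bounded number of Krylov iterations. It would be useful to bound the number of outliers in terms of $|\partial\Pi_n|$ for concrete classes of dense matrices.
\item The kernels of the local projectors in \eqref{uimod} resemble the coarse spaces built from local eigenproblems in \cite{GenEO}. One may ask whether they lead to effective two-level preconditioners.
\end{itemize}

\end{document}
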